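\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Gaussian Concentration in FFT Time:\\
Optimal Restricted Isometries for Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard thresholding methods recover sparse vectors from the optimal number of
measurements when the measurement matrix is Gaussian, but each iteration then
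needs a dense matrix-vector product. Known fast matrices either lose
logarithmic factors in the number of rows or need the sparsity to be below the
square root of the dimension. In this paper, we remove this trade-off. We
construct a random $m\times p$ matrix that can be applied in $O(p\log m)$
operations and concentrates Euclidean norms as well as a Gaussian matrix, up
to absolute constants. For every sparsity level and accuracy, it gives
restricted isometries with $O(\delta^{-2}k\log(ep/k))$ rows and
Johnson--Lindenstrauss embeddings of $N$ points into
$O(\varepsilon^{-2}\log N)$ dimensions. It also satisfies Gordon's theorem for
arbitrary sets. This settles the question of whether optimal dimension
reduction is possible in the time of a fast Fourier transform. As a
consequence, gradient hard thresholding attains the guarantees of a Gaussian
design in compressive sensing and sparse logistic regression at $O(p\log m)$
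cost per iteration.
\end{abstract}

\section{Introduction}

Many estimation problems in signal processing and machine learning have far
more unknowns than observations, and become well posed only because the
solution is sparse. They lead to the program
\begin{equation}\label{prob}
\min_{x\in\R^p} f(x),\qquad \text{s.t. } \|x\|_0\le k,
\end{equation}
where the convex loss $f$ depends on $x$ through $m$ linear measurements $Ax$.
Among the simplest solvers are iterative hard thresholding \citep{BD09}, hard
thresholding pursuit \citep{Fou11}, and their extensions to general losses,
GraHTP and FGraHTP \citep{YLZ13}. They alternate a gradient step with a
truncation, and converge geometrically when $f$ is well conditioned on sparse
vectors. The price of poor conditioning is by now well understood
\citep{JTK14,AS22,LMW26}. For least squares, conditioning is measured by the
\emph{restricted isometry constant} $\delta_s(A)$, the least $\delta$ such that
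\[
(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2
\qquad\text{whenever }\|x\|_0\le s .
\]

These methods consume two resources: the $m$ measurements, and the time to
multiply by $A$ and $A^\top$. A Gaussian matrix has $\delta_k\le\delta$ with
$m=O(\delta^{-2}k\log(ep/k))$ rows \citep{BDDW08}, and stable recovery needs
$\Omega(k\log(p/k))$ rows \citep{DIPW10}. However, multiplying by a Gaussian
matrix costs $mp$ operations. Sparse matrices do not resolve the difficulty,
since restricted isometries with the optimal number of rows must be dense for
almost the whole range of $k$ \citep{NN13}. They do give fast algorithms with
the weaker $\ell_1$ error guarantee \citep{BGIKS08,GLPS17}.

It has therefore long been asked whether the number of rows of a Gaussian
matrix can be combined with the $O(p\log p)$ time of the fast Fourier
transform (FFT). The same question for Johnson--Lindenstrauss (JL) embeddings
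originates in the work of \citet{AC09}. Earlier answers are of two kinds.

The first kind keeps the running time and gives up rows. For constant
$\delta$, subsampled Fourier matrices work with $O(k\log^2k\log p)$ rows
\citep{HR16}, partial circulant matrices with $O(k\log^2k\log^2p)$ rows
\citep{KMR14}, and hashed combinations of Fourier rows with
$O(k\log p\,\log^2(k\log p))$ rows \citep{NPW14}. Some loss is unavoidable for
randomly subsampled Hadamard matrices \citep{BLLMR19}. Random column signs
turn these matrices into JL embeddings \citep{AL13,KW11} and into embeddings
of general sets \citep{ORS18}, again with extra logarithms.

The second kind keeps the optimal number of rows and restricts the
parameters. \citet{AL09} obtain JL embeddings in time $O(p\log m)$ when
$m\le p^{1/2-c}$, and \citet{AR14} obtain restricted isometries in time
$O(p\log p)$ when $k$ is somewhat below $\sqrt p$. The transforms of
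\citet{JPSSS22}, based on Kac's walk, run in time $O(p\log p)$ in essentially
the same range. \citet{BK21} use fast matrix multiplication to embed large
batches of points, which does not help an iterative solver. To our knowledge,
no optimal restricted isometry with even $p\,(\log p)^{O(1)}$ multiplication
time was known for, say, $k=p^{3/4}$.

\subsection{Our Contribution}

We answer the question affirmatively for all parameters. For $m\le p$ a power
of two, we construct a random $m\times p$ matrix $A$ such that $A$ and
$A^\top$ can be applied in $O(p\log m)$ operations and
\[
\Prob\bigl(\bigl|\|Ax\|-1\bigr|>\varepsilon\bigr)\le 2e^{-cm\varepsilon^2}
\qquad\text{for every unit vector $x$ and every }\varepsilon>0 .
\]
This is the Gaussian tail bound, with an absolute constant $c>0$. The
distribution of $A$ depends on one auxiliary $m\times m$ matrix $W$, which is
drawn once and is suitable with probability at least $1-\exp(-m^{1/8})$.
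Optimal restricted isometries, optimal JL embeddings and the theorem of
\citet{Gor88} follow, all in time $O(p\log m)$.

The main new ingredient is $W$ itself. It is an orthogonal matrix, applicable
in $O(m\log m)$ operations, that obeys an uncertainty principle for supports
of size up to a constant fraction of $m$. The Hadamard matrix does so only up
to size $\sqrt m$. The construction is analyzed with Hoeffding's inequality
and union bounds, and uses no restricted isometry theorem for Fourier
matrices.

\subsection{Notation}

Throughout, $m\ge2$ is a power of two, and $C,c,C_1,\dots$ are positive
absolute constants. Running time counts arithmetic operations and memory
accesses.
\begin{itemize}
\item $\|x\|$, $\|x\|_1$, $\|x\|_\infty$, $\|x\|_0$: the Euclidean, $\ell_1$ and
maximum norms, and the number of nonzero entries. The $i$th entry is $[x]_i$.
\item $x_F$: the vector $x$ with the entries outside the index set $F$ set to zero.
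\item $x_s$: the restriction of $x$ to $s$ entries of largest modulus. The map
$x\mapsto\|x_s\|$ is a norm, and $\|x-x_s\|_\infty\le\|x_s\|/\sqrt s$. We write
$\nabla_Ff=(\nabla f)_F$ and $\nabla_sf=(\nabla f)_s$.
\item $\|G\|$, $\|G\|_{\rm Frob}$: the spectral and Frobenius norms of a matrix.
\item $\|G\|_{[s]}$: the maximum of $|\ip{x}{Gy}|$ over $s$-sparse unit vectors $x,y$.
\item $H_B$: for a power of two $B\le m$, the block diagonal $m\times m$ matrix
whose blocks are $B\times B$ Walsh--Hadamard matrices with entries
$\pm B^{-1/2}$. It is symmetric and orthogonal, and can be applied in
$O(m\log B)$ operations.
\item A \emph{sign matrix} is a diagonal matrix of independent uniform signs.
\item A random vector $X$ is \emph{$\sigma$-subgaussian} if
$\E e^{\ip{v}{X}}\le e^{\sigma^2\|v\|^2/2}$ for all $v$.
\item $w(T)=\E\sup_{x\in T}\ip{\gamma}{x}$: the Gaussian width of $T$, where
$\gamma$ is a standard Gaussian vector.
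\end{itemize}

\subsection{Paper Organization}

The matrix is defined in \S\ref{sect:construction} and analyzed in
\S\ref{sect:theory}. We apply it to compressive sensing and logistic
regression in \S\ref{sect:applications} and conclude in
\S\ref{sect:conclusion}. All proofs are in Appendix~\ref{append}.

\section{The Fast Measurement Matrix}\label{sect:construction}

Set $a_1=180$, $a_{i+1}=a_i+\lfloor a_i/60\rfloor$ and $q_i=2^{a_i}$. Since
$\max\{3,a_i/120\}\le a_{i+1}-a_i\le a_i/60$,
\begin{equation}\label{eq:q}
8q_i\le q_{i+1}\le q_i^{61/60},\qquad \prod_{j<i}q_j\le q_i^{120}.
\end{equation}
Let $L$ be the first index with $q_L^{80}\ge m$. Algorithm~1 has three steps.
Step \textbf{S1} wraps a Hadamard matrix in layers of smaller and smaller
Hadamard blocks, producing the \emph{core} $W$. Step \textbf{S2} uses the core
a constant number of times to produce a random orthogonal matrix. Step
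\textbf{S3} places such matrices side by side.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1: the measurement matrix.} All random choices are independent.

\medskip
(\textbf{S1}) Set $W_L=H_m$. For $i=L-1,\dots,1$, draw a uniform permutation
matrix $P_i$ and sign matrices $D_i,D_i'$, and set
\[
B_i=q_i^{16},\qquad V_i=H_{B_i}P_iH_{B_i},\qquad
W_i=V_i^\top D_i\,W_{i+1}\,D_i'V_i .
\]
Let $W=W_1$.

\medskip
(\textbf{S2}) For $b=1,\dots,\lceil p/m\rceil$, draw fresh sign matrices
$D,D',D^{(1)},\dots,D^{(6000)}$ and set
\[
M=WD^{(6000)}\cdots WD^{(2)}\,WD^{(1)},\qquad U_b=M^\top DH_mD'M .
\]

(\textbf{S3}) Let $A$ consist of the first $p$ columns of
$[\,U_1\ U_2\ \cdots\ U_{\lceil p/m\rceil}\,]$.
\end{minipage}}
\end{center}

All matrices are stored as products of their factors. If $L>1$, then
$q_L\le q_{L-1}^2<m$, and \eqref{eq:q} gives $\sum_{i<L}\log B_i=O(\log m)$.
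Hence $W$, each $U_b$ and their transposes can be applied in $O(m\log m)$
operations. It follows that \emph{$A$ and $A^\top$ can be applied in
$O((p+m)\log m)$ operations}, whatever the random choices. The same time
suffices to draw the factors.

\section{Theoretical Analysis}\label{sect:theory}

We first show that the core satisfies the following deterministic condition
with high probability. We then fix the core and use only the randomness of
\textbf{S2}.

\begin{definition}[Admissible core]
An orthogonal $m\times m$ matrix $W$ is \emph{admissible} if
\[
\|W\|_{[s]}\le 2^{180}\,(s/m)^{1/4000}\qquad\text{for all integers }1\le s\le m .
\]
\end{definition}

\begin{remark}
When $m$ is a power of four, $H_m$ fixes a vector with $\sqrt m$ nonzero
entries, so $H_m$ is not admissible for large $m$. This vector is also fixed
by a sign matrix with probability $2^{-\sqrt m}$. A bounded product of
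Hadamard and independent sign matrices therefore cannot have Gaussian tails
below the level $e^{-C\sqrt m}$. The core removes this obstruction.
\end{remark}

\subsection{An Uncertainty Principle at All Scales}

In the next two lemmas, $q\ge2^{180}$ is a power of two with $q^{80}<m$, and
\[
s=m/q^{60},\qquad B=q^{16},\qquad V=H_BPH_B,
\]
where $P$ is a uniform permutation matrix. Note that $s/q^5$ is an integer
larger than $m^{3/16}$. The matrix $V$ cannot flatten every sparse vector. The
first lemma shows that the part it fails to flatten is described by a much
sparser vector.

\begin{lemma}\label{lem:split}
With probability at least $1-2e^{-s/q^5}$, every $s$-sparse unit vector $x$
admits a decomposition $Vx=H_Bz+g+e$ with
\[
\|z\|_0\le 8s/q^5,\qquad \|z\|\le1,\qquad
\|g\|_\infty\le(q^3s)^{-1/2},\qquad \|e\|\le 2/q .
\]
\end{lemma}

Random signs cancel the flat part $g$ with enough probability for a union
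bound over all $s$-sparse vectors. The vectors $H_Bz$ need not be flat, but
they form a far smaller family. For that family an uncertainty principle at a
smaller scale is enough.

\begin{lemma}\label{lem:stage}
Let $W'$ be a fixed orthogonal matrix, and let $D,D'$ be sign matrices,
independent of each other and of $P$. With probability at least
$1-10e^{-s/q^5}$,
\[
\|V^\top DW'D'V\|_{[s]}\le 4\|W'\|_{[s/q]}+20/q .
\]
\end{lemma}

Each layer of \textbf{S1} thus raises the scale of the uncertainty principle
by a factor $q$, at cost $O(m\log q)$. Both the costs and the errors sum
geometrically.

\begin{theorem}\label{thm:core}
The core $W$ of Algorithm~1 is admissible with probability at least
$1-\exp(-m^{1/8})$.
\end{theorem}

These three results are proved in
Appendices~\ref{app:split}--\ref{app:core}.

\begin{remark}
Combining local uncertainty principles with expansion, over a sequence of
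scales, is an idea of \citet{Ind07} and \citet{GLR10}, who used it to
construct Euclidean sections of $\ell_1$. Their constructions pay at each
scale in dimension or in distortion. Here every layer is orthogonal and the
total loss is bounded. Splitting a vector into a head, controlled by a sparse
operator norm, and a tail, controlled by random signs, follows \citet{AL13}
and \citet{KW11}. Repeated sign changes and orthogonal maps, as in
\textbf{S2}, were used by \citet{AL09} and \citet{AR14}.
\end{remark}

\subsection{Gaussian Concentration}

Step \textbf{S2} improves the small exponent in the definition of
admissibility to the behavior of a uniformly random rotation.

\begin{theorem}\label{thm:rotation}
There is an absolute constant $\kappa$ with the following property. Fix an
admissible $W$, and let $U$ be one of the orthogonal matrices drawn in
\textbf{S2}. Then $Uy$ is $\kappa/\sqrt m$-subgaussian for every unit vector $y$.
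\end{theorem}

The proof is in Appendix~\ref{app:rotation}. We can now state our main
result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Fix an admissible $W$, and let $A$ be drawn by \textbf{S2} and \textbf{S3}.
Then $A$ and $A^\top$ can be applied in $O((p+m)\log m)$ operations, and the
following hold.
\begin{itemize}
\item[(a)] For every unit vector $x$, the vector $Ax$ is
$\kappa/\sqrt m$-subgaussian.
\item[(b)] For every unit vector $x$ and every $u>0$, with probability at
least $1-2e^{-u}$,
\[
\bigl|\|Ax\|^2-1\bigr|\le16\kappa^2\bigl(\sqrt{u/m}+u/m\bigr).
\]
\item[(c)] For every nonempty set $T$ of unit vectors and every
$1\le u\le m$, with probability at least $1-2e^{-u}$,
\[
\sup_{x\in T}\bigl|\|Ax\|-1\bigr|\le C\,\frac{w(T)+\sqrt u}{\sqrt m}.
\]
\end{itemize}
\end{theorem}

Part (b) gives the tail bound stated in the introduction, because
$|a-1|\le\min\{|a^2-1|,|a^2-1|^{1/2}\}$ for $a\ge0$. The usual union bounds
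give the next result (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $u\ge1$ and
$\delta,\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $1\le s\le p$ and $m\ge C\delta^{-2}(s\ln(ep/s)+u)$, then
$\delta_s(A)\le\delta$ with probability at least $1-2e^{-u}$.
\item[(b)] For any $N$ points in $\R^p$, if
$m\ge C\varepsilon^{-2}(\ln N+u)$, then with probability at least $1-2e^{-u}$
the matrix $A$ preserves all their distances up to factors $1\pm\varepsilon$.
\end{itemize}
\end{corollary}

No relation between $p$ and the other parameters is assumed. If the required
$m$ exceeds $p$, the identity matrix can be used instead, so the time is
always $O(p\log m)$. The dimension in part (b) is optimal in almost the whole
range of $\varepsilon$, even among nonlinear maps \citep{LN17}.
Theorem~\ref{thm:main}(c) covers other low-dimensional models in the same
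way. For instance, $O(d/\varepsilon^2)$ rows embed a $d$-dimensional subspace,
and $O(r(d_1+d_2)/\varepsilon^2)$ rows embed all $d_1\times d_2$ matrices of
rank at most $r$. When the core is drawn together with $A$, each failure
probability increases by at most $\exp(-m^{1/8})$.

\section{Applications}\label{sect:applications}

In this section $A$ is drawn from a fixed admissible core. We
solve~\eqref{prob} with the FGraHTP iteration of \citet{YLZ13},
\begin{equation}\label{eq:iter}
x^{(0)}=0,\qquad x^{(t)}=\bigl(x^{(t-1)}-\eta\nabla f(x^{(t-1)})\bigr)_k ,
\end{equation}
and assume $3k\le p$. One iteration needs a product with $A$, a product with
$A^\top$ and a linear-time selection. It therefore costs $O(p\log m)$
operations when $m=O(p)$.

Their Condition $C(s,\zeta,\rho)$ requires that
\[
\|x-y-\zeta\nabla_Ff(x)+\zeta\nabla_Ff(y)\|\le\rho\|x-y\|
\]
whenever $|F|\le s$ and $x,y$ are supported in $F$. We use the following
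one-step bound. It is a known type of estimate \citep{YLZ13,JTK14,SL18}, and a
proof is included in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $\bar x$ be $\bar k$-sparse with $\bar k\le k$. If the inequality of
Condition $C(3k,\eta,\rho)$ holds for the pair $x^{(t-1)},\bar x$, then
\[
\|x^{(t)}-\bar x\|\le\bigl(1+\sqrt{\bar k/k}\bigr)
\bigl(\rho\|x^{(t-1)}-\bar x\|+\eta\|\nabla_{3k}f(\bar x)\|\bigr).
\]
\end{lemma}

\subsection{Compressive Sensing}

Let $y=Ax^\star+e$ and $f(x)=\frac12\|y-Ax\|^2$. Then $\delta_s(A)\le\rho$
implies Condition $C(s,1,\rho)$. By Corollary~\ref{cor}, every guarantee based
on restricted isometry constants, including those for hard thresholding
pursuit and basis pursuit, holds for $A$ with the optimal order of rows. We
record one of them, proved in Appendix~\ref{app:cs}.

\begin{proposition}\label{prop:cs}
Let $k=2\bar k$, $\eta=1$, $u\ge1$ and $m\ge C(k\ln(ep/k)+u)$. With
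probability at least $1-2e^{-u}$, simultaneously for all $x^\star\in\R^p$,
$e\in\R^m$ and $t\ge0$,
\[
\|x^{(t)}-x^\star\|\le2^{-t}\|x^\star\|
+6\,\frac{\|x^\star-x^\star_{\bar k}\|_1}{\sqrt{\bar k}}+5\|e\| .
\]
\end{proposition}

\subsection{Sparsity-Constrained Logistic Regression}

We now use the rows of $\sqrt m\,A$ as feature vectors and consider losses
\begin{equation}\label{eq:loss}
f(x)=\frac1m\sum_{i=1}^m\ell_i\bigl(\sqrt m\,[Ax]_i\bigr),
\end{equation}
where each $\ell_i$ is twice continuously differentiable and
$0\le\ell_i''\le1$. The logistic loss with label $v_i\in\{-1,1\}$ is
$\ell_i(z)=\ln(1+e^{-2v_iz})$, for which $\ell_i''(z)=1/\cosh^2z$.

\subsubsection{Verifying Condition $C(s,\zeta,\rho)$}

A restricted isometry alone is not enough here, because the curvature of
$\ell_i$ may vanish at infinity. We also need $Ax$ to be spread over its
coordinates, and Theorem~\ref{thm:main}(a) provides this. Write
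$u_k=3k\ln(25p/(3k))$.

\begin{proposition}\label{prop:condition}
If $m\ge Cu_k$, then with probability at least $1-4e^{-u_k}$ we have
$\delta_{3k}(A)\le1/2$ and the following holds. For every $R>0$, every
$\mu\in(0,1]$ and every loss~\eqref{eq:loss} with $\ell_i''\ge\mu$ on
$[-C_0R,C_0R]$, Condition $C(3k,2/3,1-\mu/6)$ holds for all $x,y$ of norm at
most $2R$.
\end{proposition}

\subsubsection{Bounding the Estimation Error}

\begin{proposition}\label{prop:logistic}
Let $R\ge1$ and $\mu=1/\cosh^2(C_0R)$. Let $\bar x$ be $\bar k$-sparse with
$\|\bar x\|\le R$. Given $A$, draw independent labels with
$\Prob(v_i=1)=1/(1+e^{-2\sqrt m[A\bar x]_i})$, and let $f$ be the logistic
loss. If $k\ge144\bar k/\mu^2$, $m\ge Cu_k/\mu^2$ and $\eta=2/3$, then with
probability at least $1-6e^{-u_k}$, for all $t\ge0$,
\[
\|x^{(t)}-\bar x\|\le(1-\mu/12)^tR+\frac{60}{\mu}\sqrt{\frac{u_k}{m}} .
\]
\end{proposition}

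Both propositions are proved in Appendix~\ref{app:logistic}. For fixed $R$
and $k=O(\bar k)$, the final error is $O(\sqrt{\bar k\log(ep/\bar k)/m})$. This
is the rate for a Gaussian design, while the cost per iteration drops from
$mp$ to $O((p+m)\log m)$.

\section{Conclusion}\label{sect:conclusion}

We have shown that the dimension reduction achieved by a Gaussian matrix is
available in FFT time, up to constant factors, at every sparsity level and
accuracy. When the measurements can be designed, hard thresholding therefore
needs no compromise between the order of the sample size and nearly linear
iterations.

The result is asymptotic. Our constants are very large, since they were
chosen to keep the proofs short, and we make no claim about practical
performance. We do not know how to certify efficiently that a core is
admissible. We also prove no lower bound on the multiplication time, so it
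remains open whether the factor $\log m$ is necessary.

\appendix

\section{Technical Proofs}\label{append}

\subsection{Three Standard Facts}

\paragraph{Signs.}
Let $D$ be a sign matrix and let $g,v$ be fixed. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Prob\bigl(|\ip{g}{Dv}|>\sqrt{2u}\,\|g\|_\infty\|v\|\bigr)\le2e^{-u}.
\end{equation}

\paragraph{Nets.}
For $1\le s\le m$, put $h(s)=s\ln(25m/s)\ge s$. Choose a $1/4$-net of at most
$9^s$ points in the unit sphere of each $s$-dimensional coordinate subspace of
$\R^m$, and let $\mathcal N_s$ be their union. Then
$|\mathcal N_s|\le\binom ms9^s\le e^{h(s)}$, and
\begin{equation}\label{eq:net}
\|v_s\|\le2\max_{x\in\mathcal N_s}|\ip xv|,\qquad
\|G\|_{[s]}\le2\max_{x,y\in\mathcal N_s}|\ip{x}{Gy}| .
\end{equation}
The same factor $2$ applies to rectangular matrices with two different
sparsities, and to symmetric quadratic forms \citep[\S4.4]{Ver18}. The
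corresponding net in $\R^p$ has at most $(25p/s)^s$ points.

\paragraph{Bilinear forms.}
Let $X,X'$ be independent and $1$-subgaussian, and let $G$ have singular
values $\sigma_i$. Conditioning on one vector at a time, we may replace both
by standard Gaussian vectors without decreasing the moment generating
function. Thus, for $|\lambda|\le1/(2\|G\|)$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda\ip{X}{GX'}}\le\prod_i(1-\lambda^2\sigma_i^2)^{-1/2}
\le e^{\lambda^2\|G\|_{\rm Frob}^2}.
\end{equation}
Let $Z$ be any variable with
$\E e^{\lambda Z}\le e^{\lambda^2\|G\|_{\rm Frob}^2}$ in this range. Markov's
inequality at the threshold $2u/\lambda$, with
$\lambda=\min\{\sqrt u/\|G\|_{\rm Frob},1/(2\|G\|)\}$, gives
\begin{equation}\label{eq:chaos}
\Prob\bigl(|Z|>2\sqrt u\,\|G\|_{\rm Frob}+4u\|G\|\bigr)\le2e^{-u}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
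We call the $m/B$ coordinate blocks \emph{input blocks} before $P$ is applied
and \emph{output blocks} afterwards. For a set $X$ of input blocks and a set
$Y$ of output blocks, let $E(X,Y)$ be the set of coordinates in $Y$ whose
preimage under $P$ lies in $X$. Put $r_1=q^3s$ and $r_2=2s/q^5$.

\textbf{Step 1: expansion.} We claim that, with probability at least
$1-e^{-r_1}-e^{-r_2}$,
\begin{equation}\label{eq:expand}
|E(X,Y)|\le4r\qquad\text{whenever } r\in\{r_1,r_2\}\text{ and }|X|,|Y|\le r .
\end{equation}
Since $r\le m/B$, it suffices to consider $|X|=|Y|=r$. Any $4r$ given
coordinates are all sent into $Y$ with probability at most $(rB/m)^{4r}$. The
probability of a violation for one value of $r$ is therefore at most
\[
\binom{m/B}{r}^2\binom{rB}{4r}\Bigl(\frac{rB}{m}\Bigr)^{4r}
\le\Bigl[\Bigl(\frac{em}{Br}\Bigr)^2\Bigl(\frac{erB^2}{4m}\Bigr)^4\Bigr]^r
\le\Bigl[2\Bigl(\frac rm\Bigr)^2B^6\Bigr]^r\le(2q^{-18})^r\le e^{-r},
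\]
where we used $r/m\le q^{-57}$. From now on assume~\eqref{eq:expand}.

\textbf{Step 2: decomposition.} Let $x$ be an $s$-sparse unit vector. Put
$y=PH_Bx$ and $\tau=r_1^{-1/2}$, so that $Vx=H_By$ and $\|y\|=1$. For every
vector $v$ and every block $J$,
\begin{equation}\label{eq:block}
\|(H_Bv)_J\|_\infty\le\min\bigl\{\|v_J\|,\ \|v_J\|_1/\sqrt B\bigr\}.
\end{equation}
We split $y$ into four pieces with disjoint supports.

Let $X$ be the set of input blocks that meet $\supp(x)$, and let $Y$ be the
set of output blocks $J$ with $\|y_J\|>\tau$. Both have at most $r_1$
elements. Let $y^{(0)}$ be the part of $y$ outside $Y$. Then
$\|H_By^{(0)}\|_\infty\le\tau$ by~\eqref{eq:block}. The remainder
$y'=y-y^{(0)}$ is supported in $E(X,Y)$, so $\|y'\|_0\le4r_1$.

Let $X'$ be the set of input blocks $I$ with $\|x_I\|_1>\tau\sqrt B/q$. Since
$\|x\|_1\le\sqrt s$, we have $|X'|\le s/q^{11/2}\le r_2$. Let $y^{(1)}$ be the
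part of $y'$ that comes from input blocks outside $X'$. By~\eqref{eq:block},
its entries have modulus at most $\tau/q$. Hence
$\|y^{(1)}\|\le\sqrt{4r_1}\,\tau/q=2/q$.

Put $y''=y'-y^{(1)}$, and let $Y'$ be the set of output blocks $J$ with
$\|y''_J\|_1>\tau\sqrt B$. Since $\|y''\|_1\le2\sqrt{r_1}$, we have
$|Y'|\le2r_1/\sqrt B=r_2$. Let $y^{(2)}$ be the part of $y''$ outside $Y'$.
Then $\|H_By^{(2)}\|_\infty\le\tau$ by~\eqref{eq:block}.

The last piece $z=y''-y^{(2)}$ is a restriction of $y$ supported in
$E(X',Y')$. So $\|z\|\le1$ and $\|z\|_0\le4r_2=8s/q^5$. Set
$g=H_B(y^{(0)}+y^{(2)})$ and $e=H_By^{(1)}$. The vectors $y^{(0)}$ and
$y^{(2)}$ occupy disjoint sets of output blocks, so $\|g\|_\infty\le\tau$.
This is the required decomposition.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage}}

\begin{proof}
Fix $P$ satisfying the conclusion of Lemma~\ref{lem:split}. Write $G=DW'D'$
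and $s'=8s/q^5$.

\textbf{Step 1: the smaller family.} Let $r=s/q$. For fixed unit vectors
$v,v'$,
\[
\ip{v}{Gv'}=\ip{v_r}{Gv'_r}+\ip{v-v_r}{Gv'}+\ip{v_r}{G(v'-v'_r)} .
\]
The first term has modulus at most $\|W'\|_{[r]}$. Apply~\eqref{eq:hoeff} to
the second term conditionally on $D'$, and to the third conditionally on $D$.
With probability at least $1-4e^{-u}$,
\[
|\ip{v}{Gv'}|\le\|W'\|_{[r]}+2\sqrt{2u/r}.
\]
Take $u=3h(s')$ and a union bound over $v,v'\in H_B\mathcal N_{s'}$. We have
$2u/r=48q^{-4}\ln(25q^{65}/8)\le q^{-2}$. By~\eqref{eq:net}, with probability
at least $1-4e^{-h(s')}$,
\begin{equation}\label{eq:small}
\|H_BGH_B\|_{[s']}\le2\|W'\|_{[s/q]}+4/q .
\end{equation}

\textbf{Step 2: the flat parts.} For each point of $\mathcal N_s$, fix a
decomposition from Lemma~\ref{lem:split}. It does not depend on $D$ or $D'$.
For $x,y\in\mathcal N_s$ with $Vx=H_Bz+g+e$ and $Vy=H_Bz'+g'+e'$,
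\[
\ip{Vx}{GVy}=\ip{H_Bz}{GH_Bz'}+\ip{g}{GVy}+\ip{H_Bz}{Gg'}
+\ip{e}{GVy}+\ip{H_Bz}{Ge'} .
\]
The first term is bounded by~\eqref{eq:small}, and the last two have modulus
at most $2/q$ each. Apply~\eqref{eq:hoeff} to the second and third terms, with
the same conditioning as before and $u=3h(s)$. With probability at least
$1-4e^{-h(s)}$, for all pairs $x,y$ each of them has modulus at most
\[
\sqrt{6h(s)/(q^3s)}=\sqrt{6q^{-3}\ln(25q^{60})}\le1/q .
\]
Hence $|\ip{Vx}{GVy}|\le2\|W'\|_{[s/q]}+10/q$ on the net,
and~\eqref{eq:net} gives the stated inequality. The total failure probability
is at most $2e^{-s/q^5}+4e^{-h(s')}+4e^{-h(s)}\le10e^{-s/q^5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:core}}\label{app:core}

\begin{proof}
If $m/s<q_1^{3900}$, then $2^{180}(s/m)^{1/4000}\ge1$, and the required bound
holds for every orthogonal matrix. This covers all $s$ when $L=1$. So assume
$L>1$, which forces $m>2^{14400}$.

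Put $s_i=m/q_i^{60}$. By~\eqref{eq:q}, $s_{i+1}\ge s_i/q_i$. Apply
Lemma~\ref{lem:stage} to each $i<L$, conditionally on $W_{i+1}$. Since
$L\le\log_2m$, the total failure probability is at most
$10L\exp(-m^{3/16})\le\exp(-m^{1/8})$. Outside this event,
\[
\|W_i\|_{[s_i]}\le4\|W_{i+1}\|_{[s_{i+1}]}+20/q_i\qquad(i<L).
\]
We have $s_L\le m^{1/4}$ and $q_L\le q_{L-1}^2<m^{1/4}$. Bounding a submatrix
of $H_m$ by its Frobenius norm gives
$\|W_L\|_{[s_L]}\le s_L/\sqrt m\le1/q_L$. Since $q_{i+1}\ge8q_i$, downward
induction yields
\begin{equation}\label{eq:levels}
\|W_i\|_{[s_i]}\le40/q_i\qquad(i\le L).
\end{equation}

Now let $m/s\ge q_1^{3900}$, and take the largest $i$ with
$q_i^{3900}\le m/s$. Then $i<L$, because $q_L^{80}\ge m$. We can write
$W=Q^\top W_iQ'$, where $Q=D_{i-1}V_{i-1}\cdots D_1V_1$ and $Q'$ is the same
product with primed signs. Each $V_j$ multiplies the size of a support by at
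most $B_j^2=q_j^{32}$. By~\eqref{eq:q}, $Q$ and $Q'$ therefore send $s$-sparse
vectors to vectors with at most $sq_i^{3840}\le s_i$ nonzero entries. Hence
$\|W\|_{[s]}\le40/q_i$ by~\eqref{eq:levels}. Finally,
$q_i^{3965}\ge q_{i+1}^{3900}>m/s$, so
$\|W\|_{[s]}\le40(s/m)^{1/4000}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rotation}}\label{app:rotation}

\begin{proof}
Fix unit vectors $x,y$ and an integer $1\le u\le m$, and put $\theta=u/m$.

\textbf{Step 1: $M$ flattens a fixed vector.} For $0\le j\le6000$, let
$n_j=\lceil m\theta^{1/4+j/8000}\rceil$. These integers are nonincreasing, lie
in $[u,m]$, and end with $n_{6000}=u$. Rounding up at most doubles each of
them. Let $x^{(0)}=x$ and $x^{(j)}=WD^{(j)}x^{(j-1)}$.

Fix $j\ge1$, condition on $v=x^{(j-1)}$, and write $r=n_{j-1}$ and $s=n_j$.
Since $s\le r\le2m\theta^{1/4}$, admissibility gives
\[
\|(WD^{(j)}v_r)_s\|\le\|W\|_{[r]}\|v_r\|\le C\theta^{1/16000}\|v_r\| .
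\]
For the rest of $v$, use $\|v-v_r\|_\infty\le\|v_r\|/\sqrt r$ and
apply~\eqref{eq:hoeff} at level $2h(s)$ to each point of $\mathcal N_s$.
By~\eqref{eq:net}, with probability at least $1-2e^{-h(s)}\ge1-2e^{-u}$,
\[
\|(WD^{(j)}(v-v_r))_s\|\le4\sqrt{h(s)/r}\,\|v_r\|
\le C\theta^{1/16000}\sqrt{\ln(25/\theta)}\,\|v_r\| .
\]
Here we used $s/r\le2\theta^{1/8000}$ and $s\ge u$. Adding the two bounds,
\[
\|x^{(j)}_{n_j}\|\le C\theta^{1/16000}\sqrt{\ln(25/\theta)}\,
\|x^{(j-1)}_{n_{j-1}}\| .
\]
Multiply these inequalities over $j$. With probability at least
$1-12000e^{-u}$,
\begin{equation}\label{eq:flat}
\|(Mx)_u\|\le C^{6000}\,\theta^{3/8}\ln^{3000}(25/\theta)\le C_1\theta^{1/4},
\end{equation}
because $\theta^{1/8}\ln^{3000}(25/\theta)$ is bounded on $(0,1]$. The same
bound holds for $My$ with the same probability.

\textbf{Step 2: the central Hadamard matrix.} Condition on an $M$ for which
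both bounds hold. Write $Mx=a+g$ and $My=a'+g'$, where $a=(Mx)_u$ and
$a'=(My)_u$. Then
\[
\|a\|,\|a'\|\le C_1\theta^{1/4},\qquad
\|g\|_\infty,\|g'\|_\infty\le C_1\theta^{1/4}/\sqrt u,\qquad
\|g\|,\|g'\|\le1 .
\]
Expand $\ip{x}{Uy}=\ip{a+g}{DH_mD'(a'+g')}$ into four terms. The term with
$a$ and $a'$ has modulus at most $C_1^2\sqrt\theta$. By~\eqref{eq:hoeff}, each
mixed term has modulus at most $\sqrt2\,C_1^2\sqrt\theta$, except with
probability $2e^{-u}$. The last term is $\ip{\xi}{G\xi'}$, where $\xi,\xi'$
are the diagonals of $D,D'$ and $G=\diag(g)H_m\diag(g')$. We have
\[
\|G\|_{\rm Frob}=\|g\|\|g'\|/\sqrt m\le1/\sqrt m,\qquad
\|G\|\le\|g\|_\infty\|g'\|_\infty\le C_1^2\sqrt\theta/u .
\]
By~\eqref{eq:mgf} and~\eqref{eq:chaos}, this term has modulus at most
$(2+4C_1^2)\sqrt\theta$, except with probability $2e^{-u}$. Altogether,
\[
\Prob\bigl(|\ip{x}{Uy}|>C_2\sqrt{u/m}\bigr)\le C_3e^{-u},
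\]
where we may take $C_2\ge1$. This also holds for $u>m$, since
$|\ip{x}{Uy}|\le1$. The variable $\ip{x}{Uy}$ is symmetric, as $D$ and $-D$
have the same law. The equivalence of tail and moment generating function
bounds \citep[Proposition~2.5.2]{Ver18} now gives
$\E e^{\lambda\ip{x}{Uy}}\le e^{\kappa^2\lambda^2/(2m)}$ for all $\lambda$,
with $\kappa$ absolute.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The running time was established in \S\ref{sect:construction}. Pad $x$ with
zeros and cut it into pieces $x^{[b]}\in\R^m$. The vectors $X_b=U_bx^{[b]}$
are independent, and $Ax=\sum_bX_b$. Moreover $\|X_b\|=\|x^{[b]}\|$, and $X_b$
is $\kappa\|x^{[b]}\|/\sqrt m$-subgaussian by Theorem~\ref{thm:rotation}.

\textbf{Part (a):} Since $\sum_b\|x^{[b]}\|^2=1$, every partial sum
$Y_I=\sum_{b\in I}X_b$ is $\kappa/\sqrt m$-subgaussian. This includes $Ax$.

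\textbf{Part (b):} Let $I$ be a uniformly random set of indices $b$. Then
\[
Z:=\|Ax\|^2-1=\sum_{b\ne b'}\ip{X_b}{X_{b'}}=4\,\E_I\ip{Y_I}{Y_{I^c}} .
\]
By Jensen's inequality,
$\E e^{\lambda Z}\le\max_I\E e^{4\lambda\ip{Y_I}{Y_{I^c}}}$. For fixed $I$,
the vectors $Y_I$ and $Y_{I^c}$ are independent. After rescaling them,
\eqref{eq:mgf} applies with $G$ equal to $4\kappa^2/m$ times the $m\times m$
identity. Then~\eqref{eq:chaos} gives
$|Z|\le8\kappa^2\sqrt{u/m}+16\kappa^2u/m$ with probability at least
$1-2e^{-u}$.

\textbf{Part (c):} We use the two-regime chaining of \citet{MPT07} and
\citet{Dir15}. By approximation we may assume that $T$ is finite. The
majorizing measure theorem \citep{Tal05} provides sets $T_j\subseteq T$ with
$|T_j|\le2^{2^j}$ and
\[
\sup_{x\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(x,T_j)\le Cw(T).
\]
Let $\pi_jx$ be a point of $T_j$ nearest to $x$, and let
$\Delta_jx=\pi_jx-\pi_{j-1}x$. Then
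$\sum_{j\ge1}2^{j/2}\|\Delta_jx\|\le Cw(T)$, and $\pi_jx=x$ for large $j$.

Put $Q(v)=\|Av\|^2-\|v\|^2$, $j_0=\lceil\log_2u\rceil$ and $j_1=\log_2m\ge j_0$.
By part (b) and polarization, any fixed $v,v'$ satisfy
\[
|\ip{Av}{Av'}-\ip{v}{v'}|\le C\bigl(\sqrt{u'/m}+u'/m\bigr)\|v\|\|v'\|
\]
except with probability $4e^{-u'}$. At level $j\ge j_0$ we use this with
$u'=2^{j+2}$ for at most $2^{2^{j+1}}$ pairs. The total failure probability is
at most $\sum_{j\ge j_0}4\cdot2^{2^{j+1}}e^{-2^{j+2}}\le2e^{-u}$. We obtain,
for all $x\in T$,
\begin{align*}
|Q(\pi_{j_0}x)|&\le C\sqrt{u/m},\\
|Q(\pi_jx)-Q(\pi_{j-1}x)|&\le C2^{j/2}\|\Delta_jx\|/\sqrt m &&(j_0<j\le j_1),\\
\|A\Delta_jx\|&\le C2^{j/2}\|\Delta_jx\|/\sqrt m &&(j>j_1).
\end{align*}
The second line uses $v=\Delta_jx$ and $v'=\pi_jx+\pi_{j-1}x$, and the third
uses $v=v'=\Delta_jx$. The claim follows from
\[
\bigl|\|Ax\|-1\bigr|\le|Q(\pi_{j_1}x)|+\sum_{j>j_1}\|A\Delta_jx\| .\qedhere
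\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

\begin{proof}
The constant $\delta_s(A)$ is at most twice the maximum of $|\|Ax\|^2-1|$ over
the net of $s$-sparse unit vectors in $\R^p$. Apply
Theorem~\ref{thm:main}(b) to each net point at level $s\ln(25p/s)+u$. This
proves part (a). For part (b), apply it to each normalized difference of two
points at level $2\ln N+u$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Let $S$ be the set of $k$ indices kept in~\eqref{eq:iter}. Put
$\bar S=\supp(\bar x)$ and $F=S\cup\bar S\cup\supp(x^{(t-1)})$, so that
$|F|\le3k$. The vector $y=x^{(t-1)}-\eta\nabla_Ff(x^{(t-1)})$ satisfies
\[
\|y-\bar x\|\le\rho\|x^{(t-1)}-\bar x\|+\eta\|\nabla_{3k}f(\bar x)\|,
\qquad x^{(t)}-\bar x=(y-\bar x)_{S\cup\bar S}-y_{\bar S\setminus S} .
\]
If $a=|\bar S\setminus S|>0$, then $|S\setminus\bar S|=k-|\bar S|+a$ and
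$a/(k-|\bar S|+a)\le\bar k/k$. The entries of $y$ on $S$ dominate those
outside $S$ in modulus, so
\[
\|y_{\bar S\setminus S}\|^2\le(\bar k/k)\|y_{S\setminus\bar S}\|^2
\le(\bar k/k)\|y-\bar x\|^2 .
\]
This is trivially true when $a=0$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cs}}\label{app:cs}

\begin{proof}
By Corollary~\ref{cor}, we may assume $\delta_{3k}(A)\le1/4$. Put
$\sigma=\|x^\star-x^\star_{\bar k}\|_1/\sqrt{\bar k}$. Sort the entries of
$x^\star$ by modulus and cut them into groups of size $\bar k$. The Euclidean
norm of each group after the first is at most the $\ell_1$ norm of the
preceding group divided by $\sqrt{\bar k}$. Hence
$\|x^\star-x^\star_k\|\le\sigma$ and
$\|A(x^\star-x^\star_k)\|\le\sqrt{5/4}\,\sigma$. It follows that
\[
\|\nabla_{3k}f(x^\star_k)\|\le\sqrt{5/4}\,\|e+A(x^\star-x^\star_k)\|
\le\tfrac54(\|e\|+\sigma).
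\]
Lemma~\ref{lem:step}, applied with the $k$-sparse vector $x^\star_k$, gives
\[
\|x^{(t)}-x^\star_k\|\le\tfrac12\|x^{(t-1)}-x^\star_k\|+\tfrac52(\|e\|+\sigma).
\]
Iterating and adding $\|x^\star-x^\star_k\|$ proves the claim.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:condition} and~\ref{prop:logistic}}
\label{app:logistic}

\begin{proof}[Proof of Proposition~\ref{prop:condition}]
By Corollary~\ref{cor}, $\delta_{3k}(A)\le1/2$ except with probability
$2e^{-u_k}$. Choose an absolute $\alpha\in(0,1)$ with
$\alpha\ln(25/\alpha)\le1/(64\kappa^2)$. We claim that, except with
probability $2e^{-u_k}$,
\begin{equation}\label{eq:spread}
\|(Az)_I\|\le\|z\|/2\qquad\text{whenever }\|z\|_0\le3k\text{ and }|I|\le\alpha m .
\end{equation}
This is trivial if $\alpha m<1$. Otherwise, Theorem~\ref{thm:main}(a) gives
$\Prob(|\ip{v}{Az}|>1/4)\le2e^{-m/(32\kappa^2)}$ for unit vectors $v,z$. The
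nets of $\lfloor\alpha m\rfloor$-sparse $v$ and $3k$-sparse $z$ give at most
$\exp(m/(64\kappa^2)+u_k)$ pairs. A union bound proves the claim when
$m\ge128\kappa^2u_k$.

Put $C_0=\sqrt{6/\alpha}$. Let $|F|\le3k$, and let $x$ be supported in $F$
with $\|x\|\le2R$. Since $\|Ax\|^2\le6R^2$, the set
$I=\{i:\sqrt m\,|[Ax]_i|>C_0R\}$ has at most $\alpha m$ elements. For a unit
vector $z$ supported in $F$, \eqref{eq:spread} gives
\[
\frac32\ge z^\top\nabla^2f(x)z=\sum_i\ell_i''(\sqrt m[Ax]_i)\,[Az]_i^2
\ge\mu\bigl(\|Az\|^2-\|(Az)_I\|^2\bigr)\ge\frac\mu4 .
\]
So the $F\times F$ block of the identity minus $\frac23\nabla^2f(x)$ has norm
at most $1-\mu/6$. Integrating along a segment gives the condition.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logistic}]
Condition on an $A$ satisfying Proposition~\ref{prop:condition}. We have
$\nabla f(\bar x)=A^\top\nu/\sqrt m$, where
$[\nu]_i=\ell_i'(\sqrt m[A\bar x]_i)$. These entries are independent, have
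mean zero, and each ranges over an interval of length $2$. Apply Hoeffding's
inequality at level $2u_k$ to $\ip{Az}{\nu}$, for every $z$ in the net of
$3k$-sparse unit vectors. Except with probability $2e^{-u_k}$,
\[
\|\nabla_{3k}f(\bar x)\|\le2\sqrt{4u_k}\sqrt{3/(2m)}\le5\sqrt{u_k/m}\le\mu R/12,
\]
where the last step uses $m\ge Cu_k/\mu^2$ and $R\ge1$.

Suppose that $\|x^{(t-1)}-\bar x\|\le R$, which is true for $t=1$. Then
$\|x^{(t-1)}\|\le2R$, and Lemma~\ref{lem:step} applies with $\rho=1-\mu/6$ and
$\sqrt{\bar k/k}\le\mu/12$. It gives
\[
\|x^{(t)}-\bar x\|\le(1-\mu/12)\|x^{(t-1)}-\bar x\|+5\sqrt{u_k/m}\le R .
\]
By induction this recursion holds for all $t$, and summing it proves the claim.
\end{proof}

\end{document}
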